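# Peng's Q(λ) Does Not Average Its Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Some reinforcement learning algorithms that change their policy slowly are known to cancel zero-mean estimation errors. Kozuno et al. (2021) proved that Peng's Q(λ), with a behavior policy that tracks the greedy policy at rate $\alpha$, amplifies arbitrary errors by a factor at most quadratic in the horizon $H=1/(1-\gamma)$. They anticipated that an intermediate $\alpha$ would bring a similar stability. We show that *independent zero-mean noise already causes quadratic amplification*, up to a factor $\ln H$, for every $\lambda>0$ and every $\alpha>0$. So does a single error function repeated at every iteration, and for such errors we determine the worst-case loss in $H$, $\lambda$ and $\alpha$ up to the same factor. The lower bounds hold on a fixed finite MDP, from every initialization, and at all late iterations. In contrast, value iteration amplifies bounded independent noise by $\tilde O(H^{3/2})$ and a repeated error by $O(H)$.

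## 1. Introduction

Peng's Q(λ) (PQL; Peng & Williams, 1994) learns from multi-step returns without correcting for the difference between the behavior and target policies. Kozuno et al. (2021) showed that it nevertheless finds an optimal policy if the behavior policy moves a fraction $\alpha\ge1-\lambda$ of the way to the greedy policy at each iteration. With update errors of size $\sigma$, their bound on the asymptotic loss is $2\sigma H^2/\alpha$.

However, this bound treats the errors as adversarial. Dynamic policy programming (Azar et al., 2012) and KL-regularized value iteration (Vieillard et al., 2020) also change their policies slowly, and their guarantees depend on an *average* of the errors. Kozuno et al. (2021, Section 8) left open whether PQL shares this property, and expected that it does. The classical lower bounds do not decide the question. They have no lagging behavior policy, and they place a new, carefully chosen error at each iteration (cf. Section 3).

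In this paper, we answer the question in the negative (cf. Table 1). Our contributions are the following:

- A lower bound of order $\sigma H^2/\ln H$ under independent zero-mean noise, for every fixed $\lambda>0$ and uniformly in $\alpha\in(0,1]$. The logarithm disappears for slow updates and for $\lambda=1$.
- The worst-case loss under a persistent error, which is $\sigma\,(H+\lambda(\lambda+\alpha)H^2)$ up to a factor $O(\ln H)$.
- A separation from value iteration and from PQL with a fixed behavior policy.
- A simulation lemma that makes PQL turn a time-invariant error into a prescribed periodic disturbance.

**Table 1.** Worst-case asymptotic loss divided by $\sigma$, for fixed $\lambda,\alpha\in(0,1]$ with $\alpha\ge1-\lambda$. Tildes hide logarithms of $H$ and of the number of states. With a fixed behavior policy, the loss is measured against PQL's biased target. The last row contains our lower bounds, and its upper bounds follow from Kozuno et al. (2021).

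| Algorithm | Persistent error | Bounded i.i.d. noise | Arbitrary errors |
|---|---|---|---|
| Value iteration | $O(H)$ | $\tilde O(H^{3/2})$ | $\Theta(H^2)$ |
| PQL, fixed behavior policy | $O(H)$ | $\tilde O(H^{3/2})$ | $O(H^2)$ |
| PQL, behavior policy updates | $\tilde\Theta(H^2)$ | $\tilde\Theta(H^2)$ | $\tilde\Theta(H^2)$ |

## 2. Notation and Definitions

**Markov Decision Processes (MDP).** An MDP has a finite state space $\mathbf X$, a finite action set at each state, a transition kernel $\mathcal P$, a reward function $r$ and a discount factor $\gamma\in[0,1)$. We write $H:=1/(1-\gamma)$. All norms are $L_\infty$-norms, and inequalities between functions are point-wise.

**Policies and Value Functions.** For a policy $\pi$, let $(\pi Q)(x):=\sum_a\pi(a|x)Q(x,a)$. Let $(\mathcal PV)(x,a):=\sum_y\mathcal P(y|x,a)V(y)$, $\mathcal P^\pi:=\mathcal P\pi$ and $\mathcal T^\pi Q:=r+\gamma\mathcal P^\pi Q$. The value functions of $\pi$ are $V^\pi$ and $Q^\pi$, and $V^*$ is the value of an optimal policy $\pi_*$. The *loss* of $\pi$ is $\|V^*-V^\pi\|$. Greedy policies are deterministic throughout, and ties may be broken in any way.

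## 3. Peng's Q(λ) and Error Propagation

**The PQL Operator.** We use the closed form (Harutyunyan et al., 2016; Kozuno et al., 2021, Lemma 1)
$$\mathcal N_\lambda^{\mu,\pi}Q:=(\mathcal I-\gamma\lambda\mathcal P^\mu)^{-1}\big(r+\gamma(1-\lambda)\mathcal P^\pi Q\big).$$
Given $Q_0$ and $\mu_{-1}$, PQL with behavior policy updates is the recursion
$$\pi_k\text{ greedy for }Q_k,\qquad \mu_k=\alpha\pi_k+(1-\alpha)\mu_{k-1},\qquad Q_{k+1}=\mathcal N_\lambda^{\mu_k,\pi_k}Q_k+\varepsilon_k.\tag{1}$$
It is value iteration (VI) for $\lambda=0$ and $\lambda$-policy iteration for $\alpha=1$. For $\lambda=1$, it is conservative policy iteration with a fixed step size (Kakade & Langford, 2002; Scherrer, 2014).

It is convenient to work with the state values $U_{k+1}$ below. By the definition of the operator,
$$U_{k+1}:=\lambda\mu_k(Q_{k+1}-\varepsilon_k)+(1-\lambda)\pi_kQ_k\quad\text{satisfies}\quad Q_{k+1}=r+\gamma\mathcal PU_{k+1}+\varepsilon_k.\tag{2}$$
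With $\beta:=\gamma(1-\lambda)/(1-\gamma\lambda)$, we have $1/(1-\beta)=(1-\gamma\lambda)H$ and
$$\|Q_{k+1}\|\le\beta\|Q_k\|+\frac{\|r\|}{1-\gamma\lambda}+\|\varepsilon_k\|.\tag{3}$$

**Error Models.** We consider three models at level $\sigma$. In the first two, $e$ is a fixed function of states and actions with $\|e\|\le\sigma$.

- **(S) Common sign.** $\varepsilon_k=\xi_ke$ for a sequence of signs $\xi_k\in\{-1,1\}$. This covers *persistent* errors ($\xi_k\equiv1$), alternating errors, and one fair coin flip per iteration.
- **(R) Rademacher.** $\varepsilon_k(x,a)=\xi_k(x,a)e(x,a)$, where all signs are fair and independent.
- **(G) Gaussian.** All entries $\varepsilon_k(x,a)$ are independent $N(0,\tau^2)$ variables, with $\tau$ such that $\mathbb E\|\varepsilon_k\|\le\sigma$.

**Known Upper Bounds.** For $\alpha\ge1-\lambda$, Theorem 4 of Kozuno et al. (2021) states that
$$\|V^*-V^{\pi_K}\|\le O(\zeta^K)+2H\sum_{k<K}\zeta^{K-k-1}\|\varepsilon_k\|,\qquad\zeta:=1-\alpha+\alpha\gamma.\tag{4}$$
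For KL-regularized VI with bounded iterates, Vieillard et al. (2020, Theorem 1) bound $\|Q^*-Q^{\pi_K}\|$ by $2H\|K^{-1}\sum_{k<K}\varepsilon_k\|+O(1/K)$. Their Theorem 2, which adds entropy regularization, involves exponential moving averages of the errors instead. Recent work on PQL studies its biased fixed point for a given behavior policy (Daley, 2026; Kim & Oh, 2026).

**Known Lower Bounds.** The factor $2\gamma H^2$ is attained by policy iteration (Bertsekas & Tsitsiklis, 1996, Example 6.4), by VI (Scherrer & Lesner, 2012) and by modified policy iteration (Lesner & Scherrer, 2013). These are the closest results to ours. They use a chain of states, a chosen initialization, and errors that an adversary moves along the chain. We are not aware of a previous quadratic lower bound for (1) under i.i.d. or persistent errors, even for $\lambda=\alpha=1$.

## 4. Theoretical Analysis of Error Amplification

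### 4.1. Lower Bound with Behavior Policy Updates

The following theorem is our main result.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $\gamma\in[3/4,1)$, $\lambda,\alpha\in(0,1]$, $\sigma>0$ and $p\in(0,1)$, and put*
$$\Lambda:=H+\max\left\{\frac{\lambda(\lambda+\alpha)H^2}{\ln H},\ \frac{\lambda^2H^2}{1+\lambda(1-\lambda)\alpha^2H}\right\}.$$
*For each of the models (S), (R) and (G), there are an MDP with $O\big((H/\alpha)\ln^2(H/\alpha)\big)$ states and a choice of $e$ or $\tau$ at level $\sigma$ such that, for every $Q_0$, every $\mu_{-1}$ and every tie-breaking rule, the inequality*
$$\|V^*-V^{\pi_K}\|\ge\max\{c\,\sigma\Lambda,\ H\|r\|/4\}\tag{5}$$
*holds in the following sense.*

1. *Under (S), for every sign sequence, (5) holds for all sufficiently large $K$.*
2. *Under (R) and (G), $\liminf_{K\to\infty}\Pr[(5)\text{ holds}]\ge1-p$.*

*Proof.* See Appendix C. ∎

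The theorem rules out both forms of averaging recalled above. Take alternating signs in (S). The running average of the errors then has norm at most $\sigma/K$, but the loss does not decay. The moving average with rate $\alpha$ has limiting norm at most $\alpha\sigma$, but the loss remains of order $\lambda^2\sigma H^2$ or more as $\alpha\to0$. This happens within the range of (4) too, for instance with $\lambda=1-\alpha$.

For fixed $\lambda$ and $\alpha$, the theorem also shows that (4) is tight up to $\ln H$, even for independent symmetric noise. To see the size of the effect, rescale the instance so that $\|r\|=1$. No loss exceeds $2H$, so (5) forces $\sigma=O(\ln H/H)$. Noise of this size costs at least $H/4$, a constant fraction of the largest possible loss.

### 4.2. Matching Upper Bound for Persistent Errors

The dependence on $\lambda$ and $\alpha$ in Theorem 1 is the right one for persistent errors.

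**Theorem 2.** *Let $\lambda\in[0,1]$, $\alpha\in(0,1]$ and $\varepsilon_k=e$ for all $k$. Let $s:=\max e-\min e$. In every MDP,*
$$\limsup_{K\to\infty}\|V^*-V^{\pi_K}\|\le s\left[(1+\gamma\lambda)H+\gamma^2\lambda(\lambda+\alpha-\alpha\lambda)H^2\right].$$

*Proof.* See Appendix D. ∎

Theorems 1 and 2 differ by a factor $O(\ln H)$, uniformly in $\lambda$ and $\alpha$. When $\alpha\le\lambda$ and $\lambda(1-\lambda)\alpha^2\le1-\gamma$, they give the exact order $\Theta(\sigma(H+\lambda^2H^2))$. In particular, conservative policy iteration has worst-case loss $\Theta(\sigma H^2)$ under a persistent error, whatever its step size.

### 4.3. Comparison with a Fixed Behavior Policy

Now let $\mu_k=\mu$ for all $k$. Following Kozuno et al. (2021, Theorem 3), we compare $\rho_K:=\lambda\mu+(1-\lambda)\pi_K$ with $V^\dagger:=\max_\pi V^{\lambda\mu+(1-\lambda)\pi}$. For $\lambda=0$, this is the ordinary loss of VI. A standard concentration argument gives the following bound.

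**Proposition 3.** *Suppose that the behavior policy is fixed, and that the functions $\varepsilon_k$ are i.i.d. with $\|\varepsilon_k\|\le\sigma$. Then*
$$\limsup_{K\to\infty}\mathbb E\|V^\dagger-V^{\rho_K}\|\le4\sigma H\Big(1+2\sqrt{2H\ln(2|\mathbf X|)}\Big).$$
*For a persistent error, the bound is $4\sigma H$.*

*Proof.* See Appendix E. ∎

On the instance of Theorem 1 for model (R), VI therefore has asymptotic expected loss $O(\sigma H^{3/2}\sqrt{\ln(H/\alpha)})$. For fixed $\lambda$ and $\alpha$, PQL is worse by a factor $\tilde\Omega(\sqrt H)$ on the same MDP with the same noise. In short:

> **Updating the behavior policy removes the bias of PQL, but it can make independent noise nearly as harmful as adversarial errors.**

## 5. Construction of the Hard MDPs

Suppose that we lower the reward of each action by $e$ and add $e$ back as a persistent error. The two changes cancel in the greedy step. They do not cancel in the steps taken by the behavior policy, which leave the term $-\lambda\mu_ke$ in (2). If the greedy action cycles, this term acts as a time-varying reward. Oscillating greedy policies are a familiar effect of approximation (Bertsekas & Tsitsiklis, 1996). We use one oscillating state as a clock that schedules this disturbance at all other states.

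**Templates.** Fix the parameters of Theorem 1. Let $\bar\gamma:=2\gamma-1\ge1/2$ and $\bar H:=1/(1-\bar\gamma)=H/2$. A *template* consists of:

- an MDP $(\bar{\mathbf X},\bar{\mathcal P},\bar r,\bar\gamma)$;
- sequences $(u_k)_{k\in\mathbb Z}$ of state-value functions and $(\bar\pi_k)_{k\in\mathbb Z}$ of policies, with a common period $n\ge2$, such that $\bar\pi_k$ is greedy for $q_k:=\bar r+\bar\gamma\bar{\mathcal P}u_k$.

Its behavior policies and residuals are
$$\bar\mu_k:=\sum_{i\ge0}\alpha(1-\alpha)^i\bar\pi_{k-i},\qquad h_k:=u_{k+1}-\lambda\bar\mu_kq_{k+1}-(1-\lambda)\bar\pi_kq_k,$$
where $0^0=1$. Its loss is $\bar L:=\min_k\|\bar V^*-\bar V^{\bar\pi_k}\|$. The template is *admissible* if, for all $k$,
$$\|h_k-(1-\alpha)h_{k-1}\|\le\alpha\lambda\sigma/4\qquad\text{and}\qquad\|\bar r\|,\ \|u_k\|\le\lambda\sigma H^2.\tag{6}$$

A template is thus an approximate periodic orbit of PQL. It may be unstable, and it may rely on favorable tie-breaking. The next lemma removes both defects.

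**Lemma 4.** *For every admissible template, there are an MDP with discount factor $\gamma$, $O(|\bar{\mathbf X}|H\ln(H/\alpha))$ states and $\|r\|\le\|\bar r\|+\sigma$, and a function $e$ with $0\le e\le\sigma$, with the following property. For every $C$, there are $J\in\mathbb N$ and $\delta>0$ such that every run of (1) with*
$$\|Q_{K-J}\|\le C\qquad\text{and}\qquad\|\varepsilon_k-e\|\le\delta\quad(K-J\le k<K)$$
*satisfies $\|V^*-V^{\pi_K}\|\ge\bar L+\sigma H/4$.*

*Proof.* See Appendix A. ∎

**Lemma 5.** *There are two admissible templates, each with $O(\ln H/\alpha)$ states and $\bar L\ge\bar H\|\bar r\|$, that satisfy respectively*
$$\text{(a)}\quad\bar L\ge\frac{\lambda^2\sigma H^2}{768\,(1+\lambda(1-\lambda)\alpha^2H)},\qquad\qquad\text{(b)}\quad\bar L\ge\frac{\lambda(\lambda+\alpha)\sigma H^2}{20160\ln H}.$$

*Proof.* See Appendix B. ∎

Both templates are waves that travel around a ring of states. The first factor $H$ comes from accumulating the residual into the amplitude of the wave. The second comes from an additional state where the greedy policy follows the crest while the behavior policy lags behind it. The lag depresses the value of that state and hides a reward that could be collected forever.

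For slow updates, a sinusoidal wave suffices. Faster waves are damped, because the $\lambda$-return mixes returns of different lengths. Template (b) avoids the damping by using the two actions of Bertsekas & Tsitsiklis (1996, Example 6.4), with a long waiting zone that lets the behavior policy catch up. The length of this zone is the source of the logarithm.

## 6. Conclusion

We have shown that no positive rate of behavior policy updates gives PQL an error-averaging guarantee. For fixed $\lambda$ and $\alpha$, assuming independent zero-mean errors can improve the horizon dependence of (4) by at most a logarithm. The same assumption does lower the horizon exponent of VI.

Our results have limitations. The hard MDP depends on $\gamma$, $\lambda$ and $\alpha$. The errors belong to the additive model (1), and we do not claim that a particular sampling scheme produces them. The Gaussian instance needs a very large number of actions. Finally, we do not know whether the factor $\ln H$ can be removed for fixed $\lambda,\alpha\in(0,1)$, or whether the dependence on $\lambda$ and $\alpha$ in Theorem 2 has an analogue for random errors.

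## A. A Proof of Lemma 4 (Simulation of a Template)

We unroll the template into layers of increasing scale and attach a clock. We first identify all bounded runs indexed by $\mathbb Z$, and then pass to finite runs by compactness.

**Definition and Notation.** Let
$$\gamma':=\frac{\gamma+\bar\gamma}{2},\qquad\kappa:=\frac{\bar\gamma}{\gamma'},\qquad N:=\left\lceil2H\ln\frac{24H^2}{\alpha}\right\rceil,\qquad b:=\frac{\alpha\lambda\sigma}{4n}.$$
Each of $\bar\gamma,\gamma',\kappa$ is at most $1-1/(2H)$. Hence
$$\bar\gamma^N,\ \gamma'^N,\ \kappa^N\le\frac{\alpha}{24H^2}.\tag{7}$$
Put $\hat\pi_\ell:=\bar\pi_\ell$ for $0\le\ell<n$, and let $\hat\pi_n$ be a deterministic optimal policy of the template. Write $\ell^+:=(\ell+1)\bmod n$. The parameter $\eta>0$ is chosen sufficiently small after all the others.

The states are the pairs $(t,x)$ with $0\le t\le N$ and $x\in\bar{\mathbf X}$, a clock $z$, and an absorbing state $\bot$. The state $\bot$ has one action, with $r=e=0$. Every other state has the actions $\ell\in\{0,\dots,n\}$, with these transitions:

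- Action $\ell$ leads to $z$ with probability $\eta\ell/\gamma$.
- From $(t,x)$ with $t\ge1$, it leads to $(t-1,y)$ with probability $(\gamma'/\gamma)\,\bar{\mathcal P}(y|x,\hat\pi_\ell(x))$.
- The remaining probability goes to $\bot$.

Define the error function by
$$
\begin{aligned}
-\alpha\lambda\,e((t,x),\ell)&:=\kappa^{N-t}\big(h_\ell-(1-\alpha)h_{\ell-1}\big)(x)&&(t\ge1,\ \ell<n),\\
-\alpha\lambda\,e((0,x),\ell)&:=\kappa^{N}\big(u_{\ell+1}-(1-\alpha)u_\ell\big)(x)&&(\ell<n),\\
-\alpha\lambda\,e(z,\ell)&:=b\big(\ell^+-(1-\alpha)\ell\big)&&(\ell\le n).
\end{aligned}
$$
By (6) and (7), these values of $e$ lie in $[-\sigma/4,\sigma/4]$. Set $e((t,x),n):=-3\sigma/4$.

At a state $v\ne\bot$, the reward is
$$r(v,\ell):=\hat r(v,\ell)-e(v,\ell)-\eta b\ell^2/2,$$
where $\hat r((t,x),\ell):=\kappa^{N-t}\bar r(x,\hat\pi_\ell(x))$ for $t\ge1$, and $\hat r:=0$ elsewhere. For small $\eta$, the transition probabilities are valid and $\|r\|\le\|\bar r\|+\sigma$.

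A *two-sided run* is a solution of (1) indexed by $k\in\mathbb Z$, with $\varepsilon_k=e$ and $\sup_k\|Q_k\|<\infty$. Such a run has $\mu_k=\sum_{i\ge0}\alpha(1-\alpha)^i\pi_{k-i}$. At $\bot$ it satisfies $Q_{k+1}=\beta Q_k$, so $Q_k$ and $U_k$ vanish there.

**Step 1: the clock cycles.** Fix a two-sided run, and let $\ell_k$ be its greedy action at $z$. Put
$$Y_k:=U_k(z)/b,\qquad Z_{k+1}:=-\lambda(\mu_ke)(z)/b,\qquad B_k(\ell):=\eta b\,(\ell Y_k-\ell^2/2).$$
By (2), $Q_k(z,\ell)=B_k(\ell)$. Hence $\ell_k$ is a point of $\{0,\dots,n\}$ nearest to $Y_k$. The definition of $e$ and the update of $\mu_k$ give $|Z_k|\le n/\alpha$ and
$$Z_{k+1}-\ell_k^+=(1-\alpha)(Z_k-\ell_k).\tag{8}$$

Again by (2), $b(Y_{k+1}-Z_{k+1})$ is a convex combination of values of $B_k$ and $B_{k+1}$. Therefore
$$|Y_k-Z_k|\le\eta\big(n\sup_j|Y_j|+n^2\big).$$
If $\eta n\le1/2$, this yields $\sup_j|Y_j|\le3n/\alpha$, and then $|Y_k-Z_k|\le\delta_0:=4\eta n^2/\alpha$.

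Let $d_k$ be the distance from $Z_k$ to $\{0,\dots,n\}$. Then $|Z_k-\ell_k|\le d_k+2\delta_0$, so (8) gives
$$d_{k+1}\le|Z_{k+1}-\ell_k^+|\le(1-\alpha)(d_k+2\delta_0).$$
Taking suprema over $k$, we get $\sup_kd_k\le2\delta_0(1-\alpha)/\alpha$. It follows that $|Y_{k+1}-\ell_k^+|\le3\delta_0/\alpha$, which is less than $1/2$ for small $\eta$.

Thus $\ell_{k+1}=\ell_k^+$ is the unique maximizer of $B_{k+1}$. After shifting the index of the run, we have $\ell_k=k\bmod n$ for all $k$.

**Step 2: the layers follow the clock.** We show by induction on $t$ that, for all $k$ and $x$,
$$\pi_k(t,x)=\ell_k\qquad\text{and}\qquad U_k(t,x)=\kappa^{N-t}u_k(x)+c_{t,k},\tag{9}$$
where $c_{t,k}$ does not depend on $x$.

For $t=0$, we have $Q_k((0,x),\ell)=B_k(\ell)$, which proves the first claim. The sum that defines $\mu_ke$ then telescopes to $-\lambda(\mu_ke)(0,x)=\kappa^Nu_{k+1}(x)$. The other terms of $U_{k+1}(0,x)$ in (2) do not depend on $x$, which proves the second claim.

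For $t\ge1$, the induction hypothesis and $\gamma'\kappa=\bar\gamma$ give
$$Q_k((t,x),\ell)=\kappa^{N-t}q_k(x,\hat\pi_\ell(x))+\gamma'c_{t-1,k}+B_k(\ell).$$
The action $\ell_k$ maximizes the first term, because $\hat\pi_{\ell_k}=\bar\pi_k$ is greedy for $q_k$. It is the unique maximizer of the last term. Hence $\pi_k(t,x)=\ell_k$.

Telescoping now gives $-\lambda(\mu_ke)(t,x)=\kappa^{N-t}h_k(x)$. By (2), up to a term independent of $x$, $U_{k+1}(t,x)$ equals
$$\kappa^{N-t}\big(\lambda\bar\mu_kq_{k+1}+(1-\lambda)\bar\pi_kq_k+h_k\big)(x)=\kappa^{N-t}u_{k+1}(x).$$
This proves (9).

Let $\pi^{(\ell)}$ be the policy that takes action $\ell$ at every state other than $\bot$. We have shown that every greedy policy of a two-sided run belongs to $\Pi:=\{\pi^{(0)},\dots,\pi^{(n-1)}\}$.

**Step 3: the policies in $\Pi$ have large loss.** Fix $\ell<n$ and set $\eta=0$ for the moment. Start from $(N,x)$. Since $\gamma'^i\kappa^i=\bar\gamma^i$, the rewards $\hat r$ reproduce the first $N$ discounted rewards of the template. In each layer, the term $-e$ favors action $n$ over action $\ell$ by at least $\sigma/2$. Therefore
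$$\big(V^{\pi^{(n)}}-V^{\pi^{(\ell)}}\big)(N,x)\ge\big(\bar V^*-\bar V^{\bar\pi_\ell}\big)(x)-2\bar\gamma^N\bar H\|\bar r\|+\frac\sigma2\cdot\frac{1-\gamma'^N}{1-\gamma'}.$$
By (6) and (7), the subtracted term is at most $\sigma H/24$. The last term equals $\sigma H(1-\gamma'^N)/3$. Together they contribute strictly more than $\sigma H/4$.

Policy values are continuous in $\eta$. Hence, for small $\eta>0$, every policy in $\Pi$ has loss at least $\bar L+\sigma H/4$. We now fix $\eta$.

**Step 4: finite runs.** Keep the MDP fixed and replace $e$ by $e+3\sigma/4$, so that $0\le e\le\sigma$. This adds the constant $3\sigma/(4(1-\beta))$ to each two-sided run and leaves its policies unchanged.

Suppose that the lemma fails for some $C$. Then, for each $J$, there is a run on $\{-J,\dots,0\}$ with $\|Q_{-J}\|\le C$, errors within $1/J$ of $e$, and $\pi_0\notin\Pi$. Extend it to positive times with errors equal to $e$.

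By (3), these runs are uniformly bounded. Along a diagonal subsequence, every $Q_k$ and $\mu_k$ converges, and every $\pi_k$ is eventually constant because there are finitely many deterministic policies. The PQL operator is continuous in $(Q,\mu)$, and greediness is preserved in the limit. The limit is therefore a two-sided run with $\pi_0\notin\Pi$, contradicting Step 2. ∎

## B. A Proof of Lemma 5 (Two Templates)

**Definition and Notation.** Both templates start from a ring $\mathbb Z_n$ with non-positive rewards and $u_k(j)=f(k-j)$, for a function $f$ on $\mathbb Z_n$. We call $\theta=k-j$ the *phase*. For a maximizer $\theta_*$ of $f$, let
$$R:=\sum_{i\ge1}\alpha(1-\alpha)^{i-1}\big(f(\theta_*)-f(\theta_*+i)\big).$$

**The Additional State.** We add a state $y$ that cannot be reached from the ring. For each $j$, it has an action *enter $j$*, which leads to $j$ with reward $0$. It also has an action *stay*, which returns to $y$ with reward
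$$r_y:=\bar\gamma(1-\bar\gamma)f(\theta_*)+\bar\gamma^2\lambda R.$$
Set $u_k(y):=\bar\gamma(f(\theta_*)-\lambda R)$, and let $\bar\pi_k$ enter $k-\theta_*$.

This choice is greedy, since $q_k(y,\text{enter }j)=\bar\gamma f(k-j)$ and $q_k(y,\text{stay})=\bar\gamma f(\theta_*)$. Moreover, $(\bar\mu_kq_{k+1})(y)=\bar\gamma(f(\theta_*)-R)$, so $h_k(y)=0$. We also have $|u_k(y)|\le\|f\|$ and $|r_y|=\bar\gamma|f(\theta_*)-u_k(y)|\le2\|f\|$.

Staying forever earns $\bar Hr_y$, whereas $\bar\pi_k$ earns at most $0$. Hence
$$\bar L\ge\bar Hr_y.\tag{10}$$

### B.1. Template (a)

Let $n:=\lceil2\pi/\alpha\rceil$ and $\omega:=2\pi/n$, so that $0.86\,\alpha\le\omega\le\alpha$. Each ring state $j$ has one action, with reward $0$. It stays at $j$ with probability $\lambda$ and leads to $j-1$ otherwise. Put
$$\chi:=1-\bar\gamma+\lambda(1-\lambda)\alpha^2,\qquad F:=\frac{\lambda\sigma}{8\chi},\qquad f(\theta):=F\cos(\omega\theta).$$

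We have $q_k(j)=\bar\gamma\big(\lambda f(\theta)+(1-\lambda)f(\theta+1)\big)$ and $f(\theta)+f(\theta+2)=2\cos(\omega)f(\theta+1)$. Therefore
$$h_k(j)=\big[1-\bar\gamma+2\bar\gamma\lambda(1-\lambda)(1-\cos\omega)\big]f(\theta+1).$$
The bracket lies in $[0,\chi]$, and $|f(\theta+1)-(1-\alpha)f(\theta)|\le(\omega+\alpha)F\le2\alpha F$. This gives the first condition in (6). The second follows from $F\le\lambda\sigma\bar H/8$.

With $\theta_*=0$, summing a geometric series gives
$$R=F\,\frac{(2-\alpha)(1-\cos\omega)}{\alpha^2+2(1-\alpha)(1-\cos\omega)}\ge\frac F6.$$
Here we used $\alpha^2/3\le\frac{11}{24}\omega^2\le1-\cos\omega\le\alpha^2/2$. Consequently, $\|\bar r\|=r_y\ge\lambda F/24$. The claim follows from (10) and $\chi\le(2/H)(1+\lambda(1-\lambda)\alpha^2H)$.

### B.2. Template (b)

Let
$$w:=\left\lceil\frac{2\ln\bar H}{\alpha}\right\rceil,\qquad m:=\left\lfloor\frac1\alpha\right\rfloor,\qquad n:=w+m,\qquad S:=\frac{\lambda\sigma\bar H}{20n},\qquad D:=\frac{Sn}{m}.$$
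Since $H\ge4$, we have
$$(1-\alpha)^w\le\bar H^{-2},\qquad D\le2\alpha Sn,\qquad\alpha n\le3\ln H.$$

Each ring state $j$ has two actions. *Wait* stays at $j$ with reward $-\bar\gamma S$, and *move* leads to $j-1$ with reward $0$. The policy $\bar\pi_k$ waits in phases $0,\dots,w-1$ and moves in the other phases.

The quantity $\nu(k-j):=\lambda\bar\mu_{k-1}(\text{move}\,|\,j)\in[0,1]$ depends only on the phase. Phase $w$ follows $w$ consecutive waits, so $\nu(w)\le\bar H^{-2}$.

**The Wave.** Define a tent function by $\psi(\theta):=S\theta$ for $0\le\theta\le w$ and $\psi(\theta):=Sw(n-\theta)/m$ for $w\le\theta\le n$.

Define a correction $g$ as follows. Set $g(\theta):=0$ for $0\le\theta\le w$ and for $\theta=n$. For $\theta=n-1,\dots,w+1$, set
$$g(\theta):=\frac{\bar\gamma\nu(\theta)}{1-\bar\gamma+\bar\gamma\nu(\theta)}\big(D+g(\theta+1)\big).\tag{11}$$
The fraction lies in $[0,\bar\gamma]$, so $0\le g\le\bar\gamma\bar HD$. Finally, put
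$$\phi:=\psi-g,\qquad f:=-\lambda\bar\gamma S\bar H-\phi,$$
both viewed as functions on $\mathbb Z_n$.

**Greediness.** The advantage of moving over waiting in phase $\theta$ is
$$\Delta(\theta)=\bar\gamma\big(S+\phi(\theta)-\phi(\theta+1)\big).$$
It is zero for $0\le\theta<w$. For $w\le\theta<n$, it equals $\bar\gamma(D+g(\theta+1)-g(\theta))$, which is non-negative by (11) and $g(w)=0$. Thus $\bar\pi_k$ is greedy.

**Admissibility.** With $\theta=k-j$, we have
$$(\bar\pi_kq_k)(j)=\bar\gamma f(\theta+1),\qquad\lambda(\bar\mu_kq_{k+1})(j)=\lambda\bar\gamma\big(f(\theta+1)-S\big)+(\nu\Delta)(\theta+1).$$
It follows that
$$h_k(j)=-\big[(1-\bar\gamma)\phi+\nu\Delta\big](\theta+1).$$

Equation (11) says that $\nu\Delta=(1-\bar\gamma)g$ in phases $w+1,\dots,n-1$. Both sides vanish in phases $0,\dots,w-1$. So the bracket equals $(1-\bar\gamma)\psi$, except for an additional term in phase $w$, which satisfies
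$$0\le\nu(w)\Delta(w)\le\bar H^{-2}\cdot\bar HD=(1-\bar\gamma)D.$$
Consecutive values of $\psi$ differ by at most $D$, and $0\le\psi\le Sw$. Therefore
$$\|h_k-(1-\alpha)h_{k-1}\|\le(1-\bar\gamma)(2D+\alpha Sw)\le5\alpha Sn/\bar H=\alpha\lambda\sigma/4.$$
The second condition in (6) follows from $\bar\gamma S,\ \|f\|\le2Sn\bar H=\lambda\sigma\bar H^2/10$.

**The Loss.** We have $\phi\ge0$ on $\{0,\dots,w\}$ and $\phi(n)=0$. We may therefore choose $\theta_*\in\{w+1,\dots,n\}$, and $\phi(\theta_*)\le0$. Since $n-\theta_*\le1/\alpha-1$, we have $(1-\alpha)^{n-\theta_*}\ge\exp(-1)$.

All terms of $R$ are non-negative. Keeping those with $\theta_*+i\in\{n+1,\dots,n+w\}$ gives
$$R\ge\exp(-1)\,S\sum_{i=1}^wi\,\alpha(1-\alpha)^{i-1}=\exp(-1)\,\frac S\alpha\Big(1-(1-\alpha)^w(1+\alpha w)\Big)\ge\frac{S}{7\alpha}.$$
The last step uses $\alpha w\ge2\ln2$, which implies $(1-\alpha)^w(1+\alpha w)\le0.6$.

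Because $f(\theta_*)\ge-\lambda\bar\gamma S\bar H$, we obtain $r_y\ge-\bar\gamma S+\lambda S/(28\alpha)$. In particular, $\|\bar r\|=\max\{\bar\gamma S,r_y\}$.

The policy $\bar\pi_k$ waits forever at state $j=k$, where it loses $\bar H\bar\gamma S$. Combining this with (10),
$$\bar L\ge\bar H\max\{\bar\gamma S,r_y\}\ge\frac{\bar H(2\bar\gamma S+r_y)}{3}\ge\frac{\bar HS(\alpha+\lambda)}{84\alpha}\ge\frac{\lambda(\lambda+\alpha)\sigma H^2}{20160\ln H}.\qquad∎$$

## C. A Proof of Theorem 1 (Lower Bound with Behavior Policy Updates)

We construct errors at level $2\sigma$. Replacing $\sigma$ by $\sigma/2$ then proves the theorem.

Apply Lemma 4 to the template of Lemma 5 with the larger bound, and call the resulting MDP $M$. For an absolute constant $c>0$,
$$\bar L+\sigma H/4\ge c\,\sigma\Lambda\qquad\text{and}\qquad\bar L+\sigma H/4\ge H\|\bar r\|/2+\sigma H/4\ge H\|r\|/4.$$
It remains to produce the function $e\ge0$ from symmetric errors. For this we use the maximization bias of Thrun & Schwartz (1993).

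**Copies of Actions.** Form $M'$ by replacing each action of $M$ with one or more identical copies. Consider a run $(Q'_k,\pi'_k,\mu'_k)$ in $M'$ with errors $\varepsilon'_k$. Let $Q_k$ and $\varepsilon_k$ be the maxima of $Q'_k$ and $\varepsilon'_k$ over copies. Let $\pi_k$ and $\mu_k$ be the policies obtained by merging copies.

Then $\pi_k$ is greedy for $Q_k$, and $\pi'_kQ'_k=\pi_kQ_k$. The function $\mathcal N_\lambda^{\mu'_k,\pi'_k}Q'_k$ has the form $r+\gamma\mathcal PU$, so it is constant across copies. It solves the same linear equation as $\mathcal N_\lambda^{\mu_k,\pi_k}Q_k$. Hence $(Q_k,\pi_k,\mu_k)$ is a run in $M$ with errors $\varepsilon_k$, and $\pi_k$ has the same loss as $\pi'_k$.

If $\mathbb E\|\varepsilon'_k\|\le2\sigma$ for all $k$, then (3) gives $\limsup_k\mathbb E\|Q_k\|\le H(\|r\|+2\sigma)$ for every initialization. Put $C:=2H(\|r\|+2\sigma)/p$, and take $J$ and $\delta$ from Lemma 4. These constants depend on $M$, but not on the numbers of copies.

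**Model (S).** Use two copies of each action, with errors $\xi_ke$ and $-\xi_ke$. Then $\varepsilon_k=e$ for every sign sequence. By (3), $\|Q_k\|\le C$ for all large $k$. Lemma 4 thus applies for all large $K$.

**Models (R) and (G).** By Markov's inequality, $\limsup_k\Pr[\|Q_k\|>C]\le p/2$. By Lemma 4 and a union bound, it suffices to arrange that
$$\Pr\big[\|\varepsilon_k-e\|>\delta\big]\le p/(2J)\qquad\text{and}\qquad\mathbb E\|\varepsilon'_k\|\le2\sigma.$$
Let $d$ be the number of state-action pairs of $M$.

For (R), use $m$ copies of each pair $(v,\ell)$, each with error magnitude $e(v,\ell)$. Then $\|\varepsilon'_k\|\le\sigma$ and $\Pr[\varepsilon_k\ne e]\le d\,2^{-m}$. A large $m$ suffices.

For (G), use $\lceil\exp(e(v,\ell)^2/(2\tau^2))\rceil$ copies of $(v,\ell)$. The maximum of $m$ independent standard Gaussians differs from $\sqrt{2\ln m}$ by a quantity that is bounded in probability, uniformly in $m$. Hence $\varepsilon_k\to e$ in probability as $\tau\to0$.

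The total number of copies is at most $2d\exp(\sigma^2/(2\tau^2))$. The Gaussian maximal inequality therefore gives
$$\mathbb E\|\varepsilon'_k\|\le\sqrt{\sigma^2+2\tau^2\ln(4d)}.$$
A small $\tau$ meets both requirements. ∎

## D. A Proof of Theorem 2 (Upper Bound for Persistent Errors)

As in Kozuno et al. (2021, Appendix H), we split the loss at $V_k:=\pi_kQ_k$. Both parts are controlled by the speed at which values can decrease.

Adding a constant to $e$ changes each $Q_k$ by a constant, so we assume that $0\le e\le s$. All iterates are bounded by (3).

**Step 1: values decrease slowly.** Let $d_k:=\max\{0,\max_x(U_k-U_{k+1})(x)\}$. By (2), $Q_k-Q_{k+1}\le\gamma d_k$ and $V_k-V_{k+1}\le\gamma d_k$ for $k\ge1$. For $k\ge2$,
$$
\begin{aligned}
U_k-U_{k+1}&=\lambda\mu_k(Q_k-Q_{k+1})+\lambda\alpha(\mu_{k-1}-\pi_k)(Q_k-e)+(1-\lambda)(V_{k-1}-V_k)\\
&\le\gamma\lambda d_k+\lambda\alpha s+\gamma(1-\lambda)d_{k-1},
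\end{aligned}
$$
where we used the greediness of $\pi_k$. Therefore $d:=\limsup_kd_k\le\lambda\alpha sH$.

**Step 2: a bound on $V^*-V_k$.** Let $W_k:=\mu_kQ_{k+1}$. We have
$$W_k\ge\alpha V_k+(1-\alpha)W_{k-1}-\gamma d_k,$$
$$U_{k+1}\ge\lambda(W_k-s)+(1-\lambda)V_k,\qquad V_k\ge\pi_*(r+\gamma\mathcal PU_k).$$
Let $g_V:=\limsup_k\max_x(V^*-V_k)(x)$, and define $g_W$ and $g_U$ in the same way. The three inequalities give, in order,
$$g_W\le g_V+\gamma d/\alpha,\qquad g_U\le g_V+\lambda s+\gamma\lambda d/\alpha,\qquad g_V\le\gamma g_U.$$
Hence $g_V\le\gamma\lambda sH+\gamma^2\lambda^2sH^2$.

**Step 3: a bound on $V_k-V^{\pi_k}$.** Since $e\ge0$,
$$U_k\le\lambda V_k+(1-\lambda)V_{k-1}\le V_k+\gamma(1-\lambda)d_{k-1}.$$
By (2), it follows that $V_k\le\pi_k(r+\gamma\mathcal PV_k)+s+\gamma^2(1-\lambda)d_{k-1}$. Iterating the Bellman operator of $\pi_k$ gives
$$V_k-V^{\pi_k}\le H\big(s+\gamma^2(1-\lambda)d_{k-1}\big).$$
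The limit superior of the right-hand side is at most $sH+\gamma^2\lambda\alpha(1-\lambda)sH^2$. Adding the bound of Step 2 proves the theorem. ∎

## E. A Proof of Proposition 3 (Fixed Behavior Policy)

**Step 1: consecutive iterates are close.** By (2), for $k\ge1$,
$$U_{k+1}=\lambda\mu(r+\gamma\mathcal PU_{k+1})+(1-\lambda)\max_a\,(r+\gamma\mathcal PU_k+\varepsilon_{k-1})(\cdot,a).$$
Solving for $U_{k+1}$ gives $U_{k+1}=\Phi(U_k,\varepsilon_{k-1})$, where
$$\|\Phi(U,\varepsilon)-\Phi(U',\varepsilon')\|\le\beta\|U-U'\|+\|\varepsilon-\varepsilon'\|.$$
The function $U_1$ is deterministic, and changing $\varepsilon_j$ changes $U_k$ by at most $2\sigma\beta^{k-j-2}$ for $j\le k-2$.

A function $G$ of independent variables with bounded differences $c_j$ satisfies $\mathbb E\exp(t(G-\mathbb EG))\le\exp(t^2\sum_jc_j^2/8)$ (McDiarmid, 1989). Here $\sum_jc_j^2\le4\sigma^2H$, so the sub-Gaussian maximal inequality gives
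$$\mathbb E\|U_k-\mathbb EU_k\|\le\sigma\sqrt{2H\ln(2|\mathbf X|)}.$$

The $k-1$ random maps that take $U_2$ to $U_{k+1}$ take $U_1$ to a function with the law of $U_k$. Hence $\|\mathbb EU_{k+1}-\mathbb EU_k\|\le\beta^{k-1}\mathbb E\|U_2-U_1\|\to0$, and
$$\limsup_k\mathbb E\|U_{k+1}-U_k\|\le2\sigma\sqrt{2H\ln(2|\mathbf X|)}.$$
For a persistent error, the iterates are deterministic and this limit is $0$.

**Step 2: from the residual to the loss.** We have
$$\mathcal T^{\rho_k}Q_k-Q_k=(\mathcal I-\gamma\lambda\mathcal P^\mu)\big(\gamma\mathcal P(U_{k+1}-U_k)-\varepsilon_{k-1}\big).$$
Its norm is at most $b_k:=2(\|U_{k+1}-U_k\|+\sigma)$. Thus $Q^{\rho_k}\ge Q_k-Hb_k$.

For any policy $\rho=\lambda\mu+(1-\lambda)\pi$, greediness gives $\rho Q_k\le\rho_kQ_k$. Hence $\mathcal T^\rho Q_k\le Q_k+b_k$, and so $Q^\rho\le Q_k+Hb_k$. Consequently,
$$V^\rho-V^{\rho_k}\le\rho Q_k-\rho_kQ_k+2Hb_k\le2Hb_k.$$
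Maximizing over $\pi$ and applying Step 1 proves both claims. ∎
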